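# The Price of Unknown Channel Reliabilities in Second-Order AoI Optimization for Multichannel Wireless Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order scheduling scores each flow by a formula for Age of Information (AoI) that uses only the mean and temporal variance of its deliveries. The TSDM policy of Wang and Hou controls both quantities for $N$ nodes on $M$ unreliable channels, provided that every success probability is known. We determine how much of this performance survives when the probabilities must be learned. For fixed $M$ and $N\to\infty$, the best worst-case ratio between the total second-order AoI of a learning policy and that of TSDM is $(5/4+o(1))\log_2\log_2N$.

The lower bound holds at every horizon, however long, with probabilities in $[N^{-2},1/4]$. The bad instance may depend on the horizon, but one fixed instance suffices if the policy's long-run throughputs are continuously differentiable in the probabilities. A two-stage matching policy attains the bound in the long run. These results concern the second-order formula, not the time-average age itself.

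**Keywords:** Wireless networks, age of information, temporal variance, learning

## 1 INTRODUCTION

Sensor networks are often deployed before their links have been measured. The base station must then learn each link's reliability from its own transmissions, while keeping deliveries both frequent and steady.

Wang and Hou [1] address the second task with Two-Stage Deficit Matching (TSDM). TSDM chooses a mean and a temporal variance for each node–channel pair and then realizes them by bipartite matching. Both stages use the true success probabilities. One might hope to substitute estimates and lose only a transient. However, after $T$ slots an estimation error of order $T^{-1/2}$ shifts delivery counts by order $\sqrt T$, which is exactly the scale that temporal variance measures.

The resulting loss is unbounded. Nodes that rarely succeed are hard to measure, and any throughput that depends on their reliabilities inherits the noise. It turns out that $n$ such nodes can steer the throughputs of only about $n^2$ others. Taking square roots repeatedly, starting from $N$, produces $\log_2\log_2N$ groups, and no group can reclaim airtime given to a larger one. A further factor $1+(1/2)^2$ arises because a node's optimal throughput scales as the square root of its reliability.

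For fixed $M$, we prove three results about total second-order AoI.

- At every horizon, every learning policy loses a factor $(5/4-o(1))\log_2\log_2N$ against TSDM on some instance. If its long-run throughputs are $C^1$ in the probabilities, it loses this factor on one fixed instance along a sequence of horizons (Theorem 1).
- A learner that keeps the sum of reciprocal throughputs within a constant factor of optimal on all instances, at a given horizon, loses a polynomial factor through its variances on some instance (Corollary 1).
- One learning policy has long-run ratio at most $(5/4+o(1))\log_2\log_2N$ on every instance, even against the best informed scheduler (Theorem 3).

Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 prove the lower bound. Section 6 defines the policy, Sections 7 and 8 analyze it, and Section 9 concludes.

## 2 RELATED WORK

Kadota et al. [4] derive the throughput-based lower bound on AoI and the square-root allocation that minimizes it. Guo et al. [3] introduce the second-order framework for ON/OFF channels. Wang and Hou extend it to unreliable transmissions [2] and to heterogeneous channels [1]. These works take the channel statistics as given.

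For unknown statistics, Atay et al. [5] and Prasad et al. [6] bound the regret in cumulative age, and Wang et al. [7] treat non-stationary channels. Neely [8] uses estimation lower bounds to limit the convergence speed of throughput-utility maximization. These criteria do not charge for temporal variance.

The closest methods come from adaptive clinical trials. Hu, Rosenberger and Zhang [9] prove a Cramér–Rao bound on the variance of a prescribed allocation rule, and Hu, Zhang and He [10] attain it for two treatments. Our Lemma 1 and Theorem 2 adapt these ideas to matchings. The new part is the sharp optimization over all allocation rules.

We also use several standard devices: averaging an information bound over a prior, Max-Weight drift analysis [11], gross-substitutes price comparison, and averaging over shifted partitions [12].

## 3 SYSTEM MODEL

We use the model of [1], with $M<N$. In each slot, the base station assigns every channel to one node, and no node receives two channels. A transmission by node $i$ on channel $j$ succeeds independently with probability $p_{ij}\in(0,1]$. A *learning policy* may use past outcomes and private randomness, but not the matrix $P=(p_{ij})$.

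Let $Q_{ij}(T)$ and $S_{ij}(T)$ count attempts and successes up to slot $T$, and let $S_i=\sum_jS_{ij}$. Put $\mu_{i,T}=\mathbb E S_i(T)/T$ and $\sigma_{i,T}^2=\operatorname{Var}S_i(T)/T$. The *total second-order AoI* is

$$H_T(P)=\frac12\sum_i\left(\frac{\sigma_{i,T}^2}{\mu_{i,T}^2}+\frac1{\mu_{i,T}}+1\right),\tag{1}$$

with $H_T=\infty$ if some mean is zero.

The long-run version of (1) is the cost in Example 1 of [1] with no throughput requirements, under the AoI formula that [1] treats as exact. That paper centers $S_i$ using its long-run mean. Doing so can only strengthen our lower bound, and both centerings give the same limit for our policy.

The convex hull of the feasible matchings is
$$\mathcal X=\Big\{x\ge0:\ \sum_ix_{ij}=1,\ \sum_jx_{ij}\le1\Big\}.$$
Let $\mathcal X^\circ$ be the subset on which all the inequalities are strict. TSDM chooses $x\in\mathcal X^\circ$ and $\sigma_{ij}>0$ such that

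$$\sum_i\frac{\sigma_{ij}}{p_{ij}}=\Big(\sum_ix_{ij}\big(p_{ij}^{-1}-1\big)\Big)^{1/2}\quad\text{for all }j.\tag{2}$$

Its targets are $\mu_i=\sum_jp_{ij}x_{ij}$ and $\sigma_i^2=\sum_j\sigma_{ij}^2$. Let $H^{\rm TSDM}(P)$ be the infimum of (1) over these targets. Our second benchmark is

$$H^{\rm LB}=\frac{\Lambda+N}2,\qquad \Lambda=\min_{x\in\mathcal X}\sum_i\frac1{\sum_jp_{ij}x_{ij}}.$$

Clearly $H^{\rm LB}\le H^{\rm TSDM}$. Also $H^{\rm LB}\le H_T$ for every policy, even one that knows $P$.

Throughout, we write

$$\bar p_i=\frac1M\sum_jp_{ij},\quad a_i=\bar p_i^{-1/2},\quad A=\sum_ia_i,\quad z_i=\frac{a_i}A,\quad \ell=\log_2\log_2N.$$

We call $P$ *channel-homogeneous* if $p_{ij}=p_i<1$ for all $i,j$.

## 4 TEMPORAL VARIANCE WITH AND WITHOUT CHANNEL KNOWLEDGE

Given the past and the current matching, the outcomes on different channels are independent. Hence the processes $Y_{ij}=S_{ij}-p_{ij}Q_{ij}$ are orthogonal martingales, and

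$$\mathbb E Y_{ij}^2=p_{ij}(1-p_{ij})\,\mathbb E Q_{ij}.\tag{3}$$

In this section and the next, $P$ is channel-homogeneous. We use the coordinates $u_i=\ln p_i$ and write $\partial_i=\partial/\partial u_i$. For a positive $C^1$ map $\mu(u)$, define

$$F[\mu]=\sum_l\frac1{\mu_l}\Big(1+(1-p_l)\sum_i(\partial_l\ln\mu_i)^2\Big).$$

**Lemma 1.** *For every learning policy and every $T$ with positive means $\mu_T=(\mu_{i,T})_i$, we have $2H_T\ge F[\mu_T]$ and $\sum_ia_i^2\mu_{i,T}\le M$.*

*Proof.* Let $Q_l=\sum_jQ_{lj}$ and $Y_l=\sum_jY_{lj}$. The second claim follows from $\mathbb E Q_l=T\mu_{l,T}/p_l$.

The probability of a history is $\prod_lp_l^{S_l}(1-p_l)^{Q_l-S_l}$ times a factor that does not depend on $P$. Thus $\mu_T$ is smooth, and
$$T\partial_l\mu_{i,T}=\frac{\operatorname{Cov}(S_i,Y_l)}{1-p_l}.$$
By (3), the $Y_l$ are orthogonal with $\mathbb E Y_l^2=(1-p_l)T\mu_{l,T}$. Bessel's inequality gives
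$$\sigma_{i,T}^2\ge\sum_l(1-p_l)\frac{(\partial_l\mu_{i,T})^2}{\mu_{l,T}}.$$
Divide by $\mu_{i,T}^2$ and sum over $i$. ∎

In contrast, TSDM pays almost nothing for variance when no single node dominates $A$.

**Lemma 2.** *If $a_{\max}:=\max_ia_i<A/M$, then $2H^{\rm TSDM}\le A(A+a_{\max})/M+N$.*

*Proof.* Take $x_{ij}=z_i$. Then $\mu_i=M/(a_iA)$, so $\sum_i1/\mu_i=A^2/M$. Let $s=\sum_ia_i^2$ and $V=\sum_iz_i(a_i^2-1)\le a_{\max}s/A$. The choice $\sigma_{ij}=\sqrt V/s$ satisfies (2) and gives
$$\sum_i\frac{\sigma_i^2}{\mu_i^2}=\frac{VA^2}{Ms}\le \frac{a_{\max}A}M.\qquad∎$$

## 5 A LOWER BOUND FOR ALL LEARNING POLICIES

We start with the inequality behind the constant $5/4$.

**Lemma 3.** *Let $\kappa\in[0,1]$, and let $\varphi$ be $C^1$ on an interval $I$. The average over $I$ of*
$$\big(1+\kappa(\varphi'+\tfrac12)^2\big)e^{-\varphi}+\min(e^\varphi,3)$$
*is at least $\sqrt{4+\kappa}-3\kappa/|I|$.*

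*Proof.* We claim that, almost everywhere, the expression is at least
$$\sqrt{4+\kappa}-\kappa\,\big(\min(e^{-\varphi},3)\big)'.$$
Where $e^{-\varphi}\ge3$, the derivative vanishes almost everywhere and the expression is at least $3$. Elsewhere, use $(\varphi'+\frac12)^2\ge\varphi'+\frac14$ and
$$(1+\kappa/4)e^{-\varphi}+\min(e^\varphi,3)\ge\sqrt{4+\kappa}.$$
Integrating the claim proves the lemma. ∎

We now build the hard instances. Fix $\eta\in(0,1/10)$. Asymptotic notation refers to $N\to\infty$ with $M,\eta$ fixed, uniformly in all other choices. Set

$$\theta=\tfrac12-\eta,\qquad K=\Big\lfloor\frac{(1-\eta)\ell}{\log_2(1/\theta)}\Big\rfloor,\qquad n_k=\lfloor N^{\theta^k}\rfloor,$$
$$R=e^{1/\eta},\qquad \alpha_k=\ell^{2k}N/n_k,\qquad W=2R\ell^{2K}.$$

We have $\theta^K\log_2N\ge(\log_2N)^\eta$ and $\ln W=O(\ell\ln\ell)$. So for every fixed $s$,

$$W^s=o(n_K),\qquad W^sn_{k+1}=o(\sqrt{n_k})\quad(k<K).\tag{4}$$

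Choose disjoint classes of nodes $\mathcal C_1,\dots,\mathcal C_K$ with $|\mathcal C_k|=n_k$. Let $\mathcal U$ be the box of all $u$ with $a_i\in[N/n_k,R\alpha_k]$ for $i\in\mathcal C_k$, and $a_i\in[2,3]$ for the remaining nodes.

On $\mathcal U$ we have $N\le A\le WN$ and $a_{\max}=o(N)$. All probabilities lie in $[N^{-2},1/4]$, and those of class members are at most $1/N$. By Lemma 2,

$$2H^{\rm TSDM}\le(1+o(1))A^2/M\quad\text{on }\mathcal U.\tag{5}$$

**Lemma 4.** *Let $\lambda=\sqrt5-2\eta$. Suppose that a positive $C^1$ map $\mu$ satisfies $\sum_ia_i^2\mu_i\le M$ and $F[\mu]\le\rho A^2/M$ on $\mathcal U$. Then*
$$(1+\eta)\rho\ge(\lambda^2/4-o(1))K.$$

*Proof.* Replacing $\mu$ by $\mu/M$, we may take $M=1$. The airtimes $x_i=a_i^2\mu_i$ then sum to at most $1$. We may also assume $\rho\le2K$. Put $\rho'=(1+\eta)\rho$.

Let $u^0$ be the point at which every $a_i$ is smallest. We obtain $u^k$ from $u^{k-1}$ by changing only the coordinates in $\mathcal C_k$.

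*Step 1: class $k$ must receive airtime.* Draw $u_i$, for $i\in\mathcal C_k$, independently with density proportional to $1/a_i$ on the interval where $a_i\in[\alpha_k,R\alpha_k]$. This interval has length $2/\eta$.

Let $\bar A=\mathbb E\sum_{i\in\mathcal C_k}a_i\ge\ell^{2k}N$. The other nodes contribute at most
$$(K+3)N+RN\sum_{1\le s<k}\ell^{2s}=o(\bar A)$$
to $A$. Also $\operatorname{Var}A\le R^2\bar A^2/n_k$. Hence $\mathbb E A^2\le(1+\eta)\bar A^2$.

Set $\beta=2\rho'\bar A/\lambda$ and $\kappa=1-1/N$. Apply Lemma 3 to $\varphi=\ln(\beta a_i\mu_i)$ as a function of $u_i$, with the other coordinates fixed. Here $\varphi'+\frac12=\partial_i\ln\mu_i$. The density cancels a factor $a_i$, so

$$\mathbb E\left[\frac{1+\kappa(\partial_i\ln\mu_i)^2}{\beta\mu_i}+\min(\beta x_i,3a_i)\right]\ge\lambda\,\mathbb E a_i.$$

Summing over $\mathcal C_k$ and using $F[\mu]\le\rho A^2$ gives

$$\mathbb E\sum_{i\in\mathcal C_k}\min\Big(x_i,\frac{3a_i}\beta\Big)\ge\frac{\lambda\bar A}\beta-\frac{\rho'\bar A^2}{\beta^2}=\frac{\lambda^2}{4\rho'}.$$

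Choose $u^k$ so that the sum is at least its expectation, and call its terms $\xi_i$. Then

$$\sum_{i\in\mathcal C_k}\xi_i\ge\frac{\lambda^2}{4\rho'},\qquad \xi_i\le x_i(u^k),\qquad \xi_i\le\frac{4R}{\rho'n_k}.\tag{6}$$

*Step 2: later classes cannot take this airtime back.* Let $\Delta=u^k-u^{k-1}$, so $|\Delta_l|\le2\ln W$. On $\mathcal U$, the airtime constraint gives $\sum_{l\in\mathcal C_k}\mu_l\le(n_k/N)^2$. By Cauchy–Schwarz, along the segment from $u^{k-1}$ to $u^k$,

$$\sum_i\Big(\sum_{l\in\mathcal C_k}\Delta_l\,\partial_l\ln\mu_i\Big)^2\le2F[\mu]\sum_{l\in\mathcal C_k}\mu_l\Delta_l^2\le8\rho(W\ln W)^2n_k^2.$$

Integrate along all the segments after $u^k$. Since $\rho\le2K$ and $K\le W$, (4) yields

$$\|\ln\mu(u^K)-\ln\mu(u^k)\|_2=o(\sqrt{n_k}).\tag{7}$$

For $i\in\mathcal C_k$, the value of $a_i$ is the same at $u^k$ and $u^K$. Using $e^t\ge1-|t|$, (6), (7) and Cauchy–Schwarz,

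$$\sum_{i\in\mathcal C_k}x_i(u^K)\ge\frac{\lambda^2}{4\rho'}-\frac{4R}{\rho'n_k}\sqrt{n_k}\cdot o(\sqrt{n_k})=\frac{\lambda^2/4-o(1)}{\rho'}.$$

These $K$ sums add up to at most $1$, which proves the lemma. ∎

**Theorem 1.** *Fix $M$ and $\varepsilon>0$. For all large $N$, every learning policy has the following properties, with $P$ channel-homogeneous and with entries in $[N^{-2},1/4]$.*

*(i) For every $T$, some $P$ satisfies $H_T(P)\ge(\frac54-\varepsilon)\,\ell\,H^{\rm TSDM}(P)$.*

*(ii) If $\mu=\lim_T\mu_T$ exists and is $C^1$ on the channel-homogeneous matrices, then some fixed $P$ satisfies*
$$\limsup_{T\to\infty}H_T(P)\ge(\tfrac54-\varepsilon)\,\ell\,H^{\rm TSDM}(P).$$

*Proof.* We may assume $\varepsilon<1$. Let $\rho=(\frac54-\frac\varepsilon2)\ell$, and choose $\eta$ so small that Lemma 4 excludes this $\rho$ for large $N$.

If (i) fails, then (5) gives $2H_T\le\rho A^2/M$ on $\mathcal U$. Lemmas 1 and 4 give a contradiction.

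Suppose that (ii) fails. Then $\mu>0$ on $\mathcal U$, and $\mathcal U$ is covered by the sets
$$\{u:\ 2H_T\le\rho A^2/M\text{ for all }T\ge T_0\},\qquad T_0=1,2,\dots$$
These sets are closed, since each $H_T$ is continuous or identically infinite on $\mathcal U$. By Baire's theorem, every nonempty open subset of $\mathcal U$ contains a ball that lies in one of them.

On such a ball, Lemma 1 bounds the gradients of $\ln\mu_T$ uniformly in $T\ge T_0$. Hence $\ln\mu_T\to\ln\mu$ uniformly, and the gradients converge weakly in $L^2$. Weak lower semicontinuity gives $\int F[\mu]\le\int\rho A^2/M$ over every smaller ball. By continuity, $F[\mu]\le\rho A^2/M$ on a dense subset of $\mathcal U$, and so on all of $\mathcal U$. This contradicts Lemma 4. ∎

Insisting on nearly optimal throughputs makes the loss much larger.

**Corollary 1.** *Fix $M$ and an integer $K\ge2$, and let $N$ be large. Suppose that a learning policy and a horizon $T$ satisfy $\sum_i1/\mu_{i,T}\le(K-1)\Lambda$ for all channel-homogeneous $P$ with entries in $[N^{-2},1/4]$. Then $H_T\ge N^{4^{-K}}H^{\rm TSDM}$ for one such $P$.*

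*Proof.* Suppose not. Repeat the construction with this $K$, with $\eta=1/(10K)$ and with $n_k=\lfloor N^{3^{-k}}\rfloor$. Both (4) and (5) remain valid.

Run Step 1 with $\kappa=0$ and $\lambda=2$. It then needs only a bound on $\sum_i1/\mu_i$, so (6) holds with $\rho=(1+o(1))(K-1)$.

Run Step 2 with the bound $F[\mu]\le2N^{4^{-K}}A^2$. Since $n_{k+1}^2/n_k\le2N^{-3^{-K}}$ for $k<K$, (7) still holds. We obtain $(1+\eta)(K-1)\ge K-o(1)$, which is false. ∎

## 6 A TWO-STAGE LEARNING POLICY

The first stage builds an allocation map $P\mapsto x(P)$ in which hard-to-measure nodes influence few others. The second stage tracks this map at the current estimate of $P$.

Fix $\eta\in(0,1/(10M))$, and let $q$ be the least even integer with $q\ge16/\eta^3$. From now on, $C$ denotes constants that depend only on $M$ and $\eta$. The symbols $K$ and $n_k$ are defined afresh.

**Channel prices.** For $b\in(0,\infty)^M$, let

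$$c_i(b)=\Big(\sum_j(\sqrt{p_{ij}}/b_j)^q\Big)^{-1/q},\qquad\pi_{ij}(b)=\big(c_i\sqrt{p_{ij}}/b_j\big)^q.$$

The function $c_i$ is a smooth substitute for $\min_jb_j/\sqrt{p_{ij}}$. It is concave, increasing and homogeneous of degree one. Moreover, $\sum_j\pi_{ij}=1$ and

$$\frac{\partial c_i}{\partial b_j}=\frac{c_i\pi_{ij}}{b_j}=\frac{\pi_{ij}^{1+1/q}}{\sqrt{p_{ij}}}.\tag{8}$$

Given weights $w\in(0,1]^N$, put $B=\sum_iw_ia_i$ and $\omega_i=w_ia_i/B$. Let $b$ maximize the strictly concave function
$$2\sum_iw_ic_i(b)+2\eta B\sum_jb_j-\|b\|^2.$$
Slightly raising a zero coordinate increases this function. The maximizer is therefore positive and satisfies

$$b_j=\eta B+\sum_iw_i\frac{\partial c_i}{\partial b_j}.\tag{9}$$

At these prices, define airtimes and throughputs by

$$y_{ij}=\frac{\pi_{ij}}{p_{ij}c_i}+\frac{\eta a_i}{4B},\qquad m_i=\sum_jp_{ij}y_{ij}=\frac1{c_i}+\frac{\eta M}{4Ba_i}.\tag{10}$$

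**Levels.** Let $J$ be a large integer and $\nu$ a large real number, both independent of $N$. For $k\ge1$, put $n_k=\nu^{(2-\eta)^{k/J}}$, so that $n_{k+J}=n_k^{2-\eta}$. We take $\nu\ge2$ large enough that $n_{k+1}\ge4n_k$. Let $L=\max\{k:2n_k<N\}$.

For $0<n<N$, let $\tau(n)$ solve $\sum_ia_i/(a_i+\tau)=n$. Define thresholds by

$$\ln\tau_k=\frac1{n_k}\int_{n_k}^{2n_k}\ln\tau(n)\,dn\qquad(1\le k\le L),$$

with $\tau_k=\infty$ for $k\le0$ and $\tau_k=0$ for $k>L$. Put

$$g_i^k=\frac{a_i}{a_i+\tau_k},\qquad w_i^k=1-g_i^k,\qquad B_k=\sum_iw_i^ka_i.$$

The *levels* are $k=1-J,\dots,L$. At level $k$, compute $\omega^k,b^k,y^k,m^k$ from the weights $w^k$. Node $i$ participates in level $k$ with weight

$$\psi_i^k=g_i^{k+J}-g_i^k=g_i^{k+J}w_i^k\,(1-\tau_{k+J}/\tau_k).\tag{11}$$

These weights telescope to $\sum_k\psi_i^k=J$.

**Allocation.** Let

$$K=\frac{L+J}{J(1-3\eta)}=\frac{(1+o(1))\,\ell}{(1-3\eta)\log_2(2-\eta)}.\tag{12}$$

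The first stage outputs

$$x_{ij}=\tilde x_{ij}+\eta z_i^3+\frac\eta N+\mathbf 1\{i\le2M\}\frac{r_j}{2M},\qquad\tilde x_{ij}=\frac1{JK}\sum_k\psi_i^ky_{ij}^k,\tag{13}$$

where $r_j$ makes column $j$ sum to one. The term $\eta z_i^3$ buys extra measurements of nodes that dominate $A$.

**Adaptive deficit matching (ADM).** The second stage maintains the estimates $\hat p_{ij}=(S_{ij}+1)/(Q_{ij}+1)$ and the deficits

$$d(t)=t\,x(\hat P(t))-Q(t).$$

In slot $t+1$, with a small fixed probability $\gamma$, it schedules a uniformly random matching. Otherwise it schedules a matching of maximum weight under $d(t)$.

## 7 ACHIEVABLE VARIANCES UNDER THE ADM RULE

**Theorem 2.** *Let $x$ be a smooth map from positive matrices into a compact subset of $\mathcal X^\circ$, and let $\mu_i(P)=\sum_jp_{ij}x_{ij}(P)$. For small enough $\gamma>0$, ADM satisfies*

$$\mu_{i,T}\to\mu_i(P),\qquad\sigma_{i,T}^2\to\sum_{l,j}\Big(\frac{\partial\mu_i}{\partial p_{lj}}\Big)^2\frac{p_{lj}(1-p_{lj})}{x_{lj}}.$$

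*The convergence is uniform on $[p_0,1]^{N\times M}$ for every $p_0>0$.*

*Proof.* The columns of $d$ sum to zero. By compactness, there is $\delta>0$ such that $x(\hat P)+\delta d/\|d\|\in\mathcal X$ whenever $d\neq0$. A maximum-weight matching $\chi$ therefore has $\langle d,\chi-x(\hat P)\rangle\ge\delta\|d\|$. Every matching is within distance $\sqrt{2M}$ of $x(\hat P)$. Choose $\gamma$ so that
$$(1-\gamma)\delta-\gamma\sqrt{2M}\ge\delta/2.$$

In this proof, implied constants may depend on $N$, $x$, $\gamma$ and $p_0$. Call time $t$ *good* if $Q_e(t)\ge\gamma t/(2N)$ and $|Y_e(t)|\le t^{2/3}$ for every pair $e=(l,j)$. By the Azuma–Hoeffding inequality, $t$ is good except with probability $O(e^{-\Omega(t^{1/3})})$.

At a large good time, $\hat P-P=O(t^{-1/3})$. If pair $e$ is scheduled next and has outcome $Z$, its estimate moves by $(Z-\hat p_e)/(Q_e+2)$. This change is $O(1/t)$, with conditional mean $O(t^{-4/3})$.

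By Taylor's formula, the increment $\Delta d$ is $O(1)$. Its conditional mean is $x(\hat P)-\mathbb E[\chi\mid\text{past}]+O(t^{-1/3})$, where $\chi$ is now the scheduled matching. Thus $\mathbb E[\langle d,\Delta d\rangle\mid\text{past}]\le-\delta\|d\|/4$, and

$$\mathbb E\big[\|d+\Delta d\|^4-\|d\|^4\,\big|\,\text{past}\big]\le-\delta\|d\|^3+O(1+\|d\|^2)\le O(1).$$

At the other times we use $\|d(t+1)\|=O(t)$. Summing over $t$ gives $\mathbb E\|d(T)\|^4=O(T)$.

Since $S_e=Q_e\hat p_e+O(1)$, we have $S_i=T\mu_i(\hat P)+O(1+\|d\|)$. If $T$ is good, then also
$$Q_e=Tx_e(P)+O(T^{2/3}+\|d\|),\qquad Q_e(\hat p_e-p_e)=Y_e+O(1).$$
Hence $T(\hat p_e-p_e)=Y_e/x_e(P)+O(T^{1/3}+\|d\|)$. Expanding $\mu_i(\hat P)$ gives

$$S_i-T\mu_i(P)=\sum_e\frac{\partial\mu_i}{\partial p_e}\frac{Y_e}{x_e}+\text{an error of }L^2\text{ norm }O(T^{1/3}).$$

The theorem follows from (3) and $\mathbb E Q_e/T\to x_e$. ∎

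## 8 OPTIMALITY OF THE POLICY FOR A FIXED NUMBER OF CHANNELS

Write $D_{lj}=\bar p_l\,\partial/\partial p_{lj}$ and $|D_lf|=\max_j|D_{lj}f|$. Since $p_{ij}\le M\bar p_i$, Cauchy–Schwarz gives $\Lambda\ge A^2/M^2$. We first study a single level.

**Lemma 5.** *For all weights $w\in(0,1]^N$:*

*(i) $\sum_iw_iy_{ij}\le1$ and $\eta a_i/(4B)\le y_{ij}\le Ca_i/B$. In particular, $C^{-1}\le a_iBm_i\le C$.*

*(ii) $m_i\ge1/c_i^*$, where $c_i^*$ does not depend on $w$ and $\sum_ic_i^*\le(1+2M^3\eta)\Lambda$.*

*(iii) With $b$ and $B$ held fixed, $\partial m_i/\partial p_{ij}=y_{ij}/2$.*

*(iv) As a function of row $i$, $\ln b$ and $\ln B$, the quantity $\ln y_{ij}$ has partial derivatives bounded by $C$, where row derivatives are taken with $D_{ij'}$. If $w$ is smooth in $P$, then so is $b$, and*
$$|D_l\ln b_j|+|D_l\ln B|\le C\Big(\omega_l+\sum_i\omega_i|D_l\ln w_i|\Big).$$

*Proof.* We have $c_i\le a_i\max_jb_j$. By (8) and (9), applied at the largest coordinate for the upper bound, $\eta B\le b_j\le2B$ for all $j$. Hence $c_i\le2a_iB$.

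The normalized row $(p_{ij}/\bar p_i)_j$ and the vector $b/B$ range over compact sets. Because $q$ is even, $By_{ij}/a_i$ and $\nabla_bc_i/a_i$ are smooth functions on these sets. Together with (10), this proves the bounds on $y_{ij}$ and the first claim of (iv).

Differentiating (9) gives an equation for $D_{lj}b$ with matrix $I-\sum_iw_i\nabla_b^2c_i\succeq I$. Its right side has norm at most $C(w_la_l+\sum_iw_ia_i|D_l\ln w_i|)$, which also bounds $|D_lB|$. The rest of (iv) follows from the implicit function theorem and division by $B$.

Next, the weighted AM–GM inequality gives
$$\frac{\pi_{ij}}{p_{ij}c_i}=\frac{c_i\pi_{ij}^{1-2/q}}{b_j^2}\le\frac{c_i(\pi_{ij}+2/q)}{b_j^2}.$$
By (8) and (9),
$$\sum_iw_iy_{ij}\le1-\frac{\eta B}{b_j}+\frac4{q\eta^2}+\frac\eta4\le1.$$
This completes (i). Part (iii) follows by differentiating (10).

For (ii), let $b^*$ be the prices for $w=\mathbf 1$, and put $c_i^*=c_i(b^*)$. At an index $j$ maximizing $b_j/b_j^*$, we have $\pi_{ij}(b)\le\pi_{ij}(b^*)$ for all $i$. Then (8) and (9) give $b_j\le b_j^*$. Hence $b\le b^*$, and $m_i\ge1/c_i^*$.

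Finally, let $x$ attain $\Lambda$, with throughputs $\mu_i$. Since $(c_i^*)^2p_{ij}\le(b_j^*)^2$,
$$\Lambda+\|b^*\|^2\ge\sum_i\big(\mu_i^{-1}+(c_i^*)^2\mu_i\big)\ge2\sum_ic_i^*.$$
Multiplying (9) by $b_j^*$ and summing gives $\|b^*\|^2\le\sum_ic_i^*+2M\eta A^2$. Now use $A^2\le M^2\Lambda$. ∎

The next lemma shows that no single node has much influence on a threshold.

**Lemma 6.** *The sequence $B_k$ is nonincreasing and at most $A$, and $\sum_ig_i^k\le2n_k$ for all $k\ge1$. For $1\le k\le L$,*
$$\omega_i^k\le\frac1{n_k},\qquad\tau_{k+1}\le\frac{\tau_k}2,\qquad|D_l\ln\tau_k|\le\frac1{n_k}.$$

*Proof.* For $1\le k\le L$ we have $\tau(2n_k)\le\tau_k\le\tau(n_k)$. So $n_k\le\sum_ig_i^k\le2n_k$, and both $\tau_k$ and $B_k$ are nonincreasing. For $k>L$, the sum equals $N\le2n_k$.

The identity $w_i^ka_i=\tau_kg_i^k$ gives $n_k\tau_k\le B_k\le2n_k\tau_k$ and $\omega_i^k\le1/n_k$. It follows that $n_{k+1}\tau_{k+1}\le2n_k\tau_k$, so $\tau_{k+1}\le\tau_k/2$.

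Let $g_i=a_i/(a_i+\tau(n))$. Implicit differentiation shows that
$$\frac{\partial\ln\tau(n)}{\partial\ln a_l}=\frac{g_l(1-g_l)}{\sum_ig_i(1-g_i)}=\frac{dg_l}{dn}.$$
The integral of this quantity over $n$ lies in $[0,1]$. Since $|D_l\ln a_l|\le1$, the last bound follows. ∎

**Theorem 3.** *Fix $M$ and $\varepsilon>0$. For all large $N$, the parameters of Section 6 can be chosen so that*
$$\lim_{T\to\infty}H_T(P)\le(\tfrac54+\varepsilon)\,\ell\,H^{\rm LB}(P)\qquad\text{for every }P\in(0,1]^{N\times M}.$$
*The convergence is uniform on compact sets, and the limiting throughputs are smooth in $P$.*

*Proof.* *Step 1: feasibility.* Since $\psi_i^k\le w_i^k$, Lemma 5(i) shows that each level uses at most $1/(JK)$ of each channel. The columns of $\tilde x$ therefore sum to at most $1-3\eta$, and $r_j\in[\eta,1]$. Also,
$$\tilde x_{ij}\le\frac C{JK}\sum_k\omega_i^k\le\frac CK.$$
For large $N$, the rows of $x$ thus sum to at most $0.8$, and all entries are at least $\eta/N$. So Theorem 2 applies. With $\|v\|_*^2=\sum_{l,j}v_{lj}^2p_{lj}/x_{lj}$, it gives

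$$2\lim_TH_T\le N+\sum_i\frac{\mu_i+\|\nabla\mu_i\|_*^2}{\mu_i^2}.\tag{14}$$

Because $x_{lj}\ge\max\{\eta z_l/(4K),\eta z_l^3\}$, every smooth $f$ satisfies

$$\|\nabla f\|_*^2\le C\sum_l|D_lf|^2\min\{KAa_l,\ A^2/z_l\}.\tag{15}$$

*Step 2: the leading term.* Let $\tilde\mu_i=\frac1{JK}\sum_k\psi_i^km_i^k$ be the throughput due to $\tilde x$. Lemma 5 gives $\tilde\mu_i\ge1/(Kc_i^*)$ and $\tilde\mu_i\ge1/(CKAa_i)$.

Write $\nabla\mu_i=G_i+E_i$, where $G_i$ is the gradient with all of $\psi$, $b^k$, $B_k$, $A$ and $r$ held fixed. By Lemma 5(iii), $G_i$ is supported on row $i$, with entries
$$\frac{\tilde x_{ij}}2-\frac{\eta z_i^3}2+\frac\eta N+\mathbf 1\{i\le2M\}\frac{r_j}{2M}.$$
Each entry has absolute value at most $x_{ij}-\tilde x_{ij}/2$. Hence $\|G_i\|_*^2\le\mu_i-\frac34\tilde\mu_i$. Since $2t-\frac34t^2\le\frac54$ for $t=\tilde\mu_i/\mu_i\in(0,1]$,

$$\sum_i\frac{\mu_i+\|G_i\|_*^2}{\mu_i^2}\le\sum_i\frac5{4\tilde\mu_i}\le\frac54K(1+2M^3\eta)\Lambda.\tag{16}$$

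*Step 3: the remainder.* The chain rule splits $E_i$ into four parts. We bound the contribution of each to $\sum_i\|E_i\|_*^2/\mu_i^2$.

*(a) Direct dependence of $\psi_i^k$ on $a_i$.* Let $v_i^k=g_i^kw_i^k$, which vanishes unless $1\le k\le L$. Then
$$\frac{\partial\psi_i^k}{\partial\ln a_i}=v_i^{k+J}-v_i^k=\psi_i^k(1-g_i^k-g_i^{k+J}).$$
The resulting derivative of $\ln\mu_i$ with respect to $\ln a_i$ has absolute value
$$e_i\le\min\Big\{1,\ \frac{CA}J\sum_{k=1}^L\frac{v_i^k}{B_k}\Big\}.$$
By (15), this part contributes at most $CKA\sum_ia_ie_i$.

Let $k_0\le L+1$ be the least positive index with $B_{k_0}<A/\sqrt J$. We bound $\sum_ia_ie_i$ in three pieces.

- Nodes with $a_i\le\tau_{k_0}$ have $\sum a_i\le2B_{k_0}\le2A/\sqrt J$. For them we use $e_i\le1$.
- For the other nodes, first take the terms with $k<k_0$. Since $\tau_{k+1}\le\tau_k/2$, we have $v_i^k\le2(w_i^k-w_i^{k+1})$. Hence $\sum_ia_iv_i^k\le2(B_k-B_{k+1})$, and these terms total at most $CA/\sqrt J$.
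- Terms with $k\ge k_0$ involve at most $4n_{k_0}$ such nodes, and $a_iv_i^k/B_k\le1/n_k$. They total at most $CA/J$.

Part (a) therefore contributes at most $CKA^2/\sqrt J$.

*(b) Shared variables.* The shared variables of level $k$ are $\ln B_k$, the $\ln b_j^k$, and those of $\ln\tau_k$ and $\ln\tau_{k+J}$ that are finite. By (11) and Lemmas 5 and 6, both $\ln(\psi_i^ky_{ij}^k)$ and $\ln(\psi_i^km_i^k)$ have partial derivatives bounded by $C$ in these variables.

For $k\ge1$, the same lemmas give $|D_lf|\le C/n_k$ for every shared variable $f$. For $k\le0$, they give $|D_lf|\le Cz_l+1/n_{k+J}$. Let $\Theta_k$ be the largest value of $\|\nabla f\|_*^2$ at level $k$. By (15),

$$\Theta_k\le\frac{CKA^2}{n_k^2}\quad(k\ge1),\qquad\Theta_k\le CA^2+\frac{CKA^2}{n_{k+J}^2}\quad(k\le0).$$

Let $f_i^k$ be the fraction of $\tilde\mu_i$ supplied by level $k$. We have $\sum_{s\ge k}\psi_i^s\ge w_i^k$, and $B_s\le B_k$ for $s\ge k$. Lemma 5(i) and (11) then give
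$$f_i^k\le C\psi_i^k/w_i^k\le Cg_i^{k+J},\qquad\text{so}\qquad\sum_if_i^k\le Cn_{k+J}.$$
Since $\sum_kf_i^k=1$, Jensen's inequality bounds part (b) by
$$C\sum_kn_{k+J}\Theta_k\le CA^2\big(Jn_J+Kn_1^{-\eta}\big).$$

*(c) Dependence of $\eta z_i^3$ on $A$.* This term supplies a fraction at most $C\min\{1,Kz_i^2\}$ of $\mu_i$. The squares of these fractions sum to at most $C\sum_i\sqrt Kz_i=C\sqrt K$. By (15), $\|\nabla\ln A\|_*^2\le CA^2$. So part (c) contributes at most $C\sqrt KA^2$.

*(d) The leftover capacity.* The derivative bounds above give
$$|D_lr_j|\le C\tilde x_{lj}+\frac C{JK}\Big(J+\sum_{k\ge1}\frac1{n_k}\Big)+Cz_l\le\frac CK+Cz_l.$$
Hence $\|\nabla r_j\|_*^2\le CA^2$ by (15). Only $2M$ nodes receive leftover capacity, and $r_j\ge\eta$. So part (d) contributes at most $CA^2$.

*Step 4: choice of parameters.* Adding the four parts and using $A^2\le M^2\Lambda$,

$$\sum_i\frac{\|E_i\|_*^2}{\mu_i^2}\le CK\Lambda\Big(\frac1{\sqrt J}+n_1^{-\eta}+\frac{Jn_J}K+\frac1{\sqrt K}\Big).$$

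Choose $J$, then $\nu$, then $N$ large enough that the right side is at most $\eta^2K\Lambda$. Apply
$$\|G_i+E_i\|_*^2\le(1+\eta)\|G_i\|_*^2+(1+1/\eta)\|E_i\|_*^2$$
in (14). With (16), this gives

$$2\lim_TH_T\le N+\Big(\tfrac54(1+\eta)(1+2M^3\eta)+2\eta\Big)K\Lambda.$$

By (12), the theorem follows when $\eta$ is small enough in terms of $M$ and $\varepsilon$. ∎

Theorems 1 and 3 together show that, for every fixed $M$,

$$\inf_{\text{learning policies}}\ \limsup_{T\to\infty}\ \sup_{P\in[N^{-2},1]^{N\times M}}\frac{H_T(P)}{H^{\rm TSDM}(P)}=\Big(\frac54+o(1)\Big)\log_2\log_2N.$$

The same holds for any benchmark between $H^{\rm LB}$ and $H^{\rm TSDM}$.

## 9 CONCLUSIONS

The assumption of known success probabilities in TSDM cannot be removed at a bounded worst-case cost. For a fixed number of channels, learning them multiplies total second-order AoI by $(5/4+o(1))\log_2\log_2N$, and deficit matching with a suitable allocation map attains this factor.

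Two questions remain open. Our upper bound is not uniform in $M$, so the price is undetermined when $M$ grows with $N$. Also, for policies whose long-run throughputs are not $C^1$, our lower bound supplies a bad instance at each horizon but not a single fixed one.
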